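\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\xsol}{x^{\mathrm{sol}}}
\newcommand{\xopt}{x^{\mathrm{opt}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{The Optimal Competitive Ratio of\\ Parallel Execution in Distributed Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents each choose one decision to maximize a monotone submodular function, the greedy algorithm guarantees $1/2$ of the optimum but takes $n$ iterations. Sun, Grimsman and Marden showed that its best parallelization into $q$ iterations guarantees only about $q/n$, and proposed studying other decision rules. In this paper, we determine what arbitrary rules and schedules can achieve when each agent decides once and can evaluate the objective only on its own options and on earlier decisions. For all $n$ and $q$, the optimal competitive ratio is within universal constant factors of $n^{-1/(q+1)}$. For every fixed $q$ we also find the leading constant: the ratio is asymptotic to $\big((q+1)!/(q^q n)\big)^{1/(q+1)}$. It is attained with private randomness and no messages other than the decisions, and a coordinator who pools the information of all agents cannot improve on it. We further show that $\Theta(\log n)$ iterations are necessary and sufficient to guarantee $1/2-\varepsilon$, however large the decision sets are.
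\end{abstract}

\section{Introduction}

Many coordination problems, such as sensor placement \cite{krause} and multi-robot path planning \cite{singh}, ask a team of agents to maximize an objective with diminishing returns. Such objectives are called \emph{submodular}; see \cite{survey} for a recent survey of their role in decision and control.

The standard method for these problems is the greedy algorithm. The agents decide one after another, each maximizing its marginal contribution to the earlier decisions, and the result is at least $1/2$ of optimal \cite{fisher}. The method asks little of an agent: it decides once, announces only that decision, and never evaluates the unused options of another agent. Its drawback is that $n$ agents need $n$ iterations.

Building on work about limited information \cite{gharesifard,grimsman}, Sun, Grimsman and Marden \cite{sun} found the best way to run the greedy algorithm in $q$ iterations. The agents should be split evenly, and the guarantee is then $1/r$ or $1/(r+1)$, where $r=\lceil n/q\rceil$. A constant guarantee thus requires linearly many iterations. Corah and Michael \cite{corah} assign greedy agents to iterations at random and, for a subclass of objectives, bound the loss by the pairwise redundancy between agents. In the worst case, random assignment alone does not help (Proposition~\ref{prop:both}).

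Fewer rounds are known to suffice when more information is available. With an oracle for arbitrary sets of decisions, polylogarithmically many rounds of queries give $1-1/e-\varepsilon$ \cite{brs,cq}. Consensus methods approach the same value by repeatedly exchanging fractional solutions \cite{robey}. The closest tradeoffs to ours come from communication complexity. Dobzinski, Nisan and Oren \cite{dno} approximate unweighted bipartite matching within $O(n^{1/(q+1)})$ in $q$ rounds. Assadi and Khanna \cite{ak} approximate maximum $k$-coverage within $O(qk^{1/(q+1)})$, by a method specific to coverage, and prove a lower bound of $k^{\Omega(1/q)}$ for protocols with small messages. For one round, square-root losses are also known from composable core-sets \cite{indyk,barbosa}. In these protocols the players send proposals, possibly in every round, and only some proposals enter the solution.

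In this paper we keep the informational limits of the greedy algorithm and, as proposed in the conclusion of \cite{sun}, free the decision rule. This leads to three questions:
\begin{itemize}
\item Is the ratio $q/n$ the price of parallel execution, or only the price of being greedy?
\item What is the best possible rule, and would a coordinator or an adaptive schedule improve on it?
\item How many iterations are needed to recover the guarantee of the sequential algorithm?
\end{itemize}
Our contributions answer them in turn:
\begin{enumerate}
\item Theorem~\ref{thm:order} shows that the optimal competitive ratio is $\Theta(n^{-1/(q+1)})$, with constants independent of $n$ and $q$.
\item Theorem~\ref{thm:exact} finds the exact leading constant for every fixed $q$. An explicit rule that needs no coordination is asymptotically optimal among all strategies.
\item Theorem~\ref{thm:half} shows that $\Theta(\log n)$ iterations are necessary and sufficient for a ratio of $1/2-\varepsilon$.
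\end{enumerate}
The results hold for general monotone submodular objectives. They concern information and time, and we do not restrict an agent's local computation.

The rest of the paper has the following structure:
\begin{enumerate}
\item Section~\ref{sec:model} defines the problem and the admissible strategies.
\item Section~\ref{sec:strategy} presents Theorem~\ref{thm:order} and the decision rule.
\item Section~\ref{sec:hard} develops the hard instances and presents Theorem~\ref{thm:exact}.
\item Section~\ref{sec:half} presents Theorem~\ref{thm:half}.
\end{enumerate}

\section{Model}\label{sec:model}

\subsection{Distributed Submodular Optimization}

There are $n$ agents, indexed by $[n]=\{1,\dots,n\}$. A finite set $S$ of decisions is partitioned into nonempty sets $X_1,\dots,X_n$, and agent $i$ must choose one $x_i\in X_i$. We identify a profile $x\in X=X_1\times\dots\times X_n$ with the set of its entries, and an element with its singleton. For $f:2^S\to\mathbb{R}_{\ge0}$, write $f(A\mid B)=f(A\cup B)-f(B)$. Let $\mathcal{F}$ be the class of objectives that are:
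\begin{itemize}
\item \textbf{Normalized:} $f(\emptyset)=0$.
\item \textbf{Monotone:} $f(A)\le f(B)$ whenever $A\subseteq B$.
\item \textbf{Submodular:} $f(y\mid A)\ge f(y\mid B)$ whenever $A\subseteq B$ and $y\notin B$.
\end{itemize}
Let $\xopt$ maximize $f$ over $X$, and put $\OPT=f(\xopt)$. The best marginal contribution available to agent $i$ is denoted
\[
\mu_i(A)=\max_{y\in X_i}f(y\mid A).
\]

\subsection{Strategies and Parallelization}

The agents decide over $q$ iterations. Each decides exactly once, and decisions are final. If $A$ is the set of decisions made before iteration $t$, then the \emph{view} of agent $i$ in that iteration consists of $A$ and the values of $f$ on all subsets of $X_i\cup A$.

\begin{definition}
A \emph{strategy} is a randomized procedure that selects, in each iteration, which of the remaining agents decide and what they choose. It may use $n$, $q$, the sets $X_i$, and the current and past views of all agents. A strategy is \emph{local} if each agent independently draws its iteration $t$ in advance from a fixed distribution, and then draws its decision from a distribution determined by $n$, $q$, $t$ and its own view.
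\end{definition}

A general strategy can be thought of as a coordinator who hears everything the agents know and schedules them adaptively. Our impossibility results apply to all strategies, while the strategies we construct are local.

Let $\xsol$ be the profile produced by a strategy $\mathcal{P}$. The \emph{competitive ratio} of $\mathcal{P}$, and the best ratio for $n$ agents and $q$ iterations, are
\begin{equation}
\gamma(\mathcal{P})=\inf_{f\in\mathcal{F},\,X:\ \OPT>0}\frac{\E f(\xsol)}{\OPT},
\qquad
\rho^*(n,q)=\sup_{\mathcal{P}}\gamma(\mathcal{P}).
\end{equation}
The instance is fixed before the random choices are made. The parallelized greedy algorithm of \cite{sun} is the case in which the iterations are assigned deterministically and agent $i$ chooses a decision attaining $\mu_i(A)$.

\section{Optimal Parallel Strategies}\label{sec:strategy}

Greedy agents in the same iteration fail when they all pursue the same value. An agent can guard against this by spreading its choice over options that overlap little. If its random decision still contributes little, then the others must have covered most of those options, and in the next iteration fewer good options remain to be told apart. A random schedule gives each agent a chance to benefit from every stage of this process. Our first theorem quantifies the gain in terms of
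\begin{equation}
\Lambda=\Lambda(n,q)=\left(\frac{q^q\,n}{(q+1)!}\right)^{1/(q+1)}.
\end{equation}

\begin{theorem}\label{thm:order}
For all $n,q\ge1$,
\begin{equation}\label{eq:order}
\frac1{14}\,n^{-1/(q+1)}\le\rho^*(n,q)\le 3\,n^{-1/(q+1)}.
\end{equation}
In particular, the local strategy $\mathcal{P}^*_{n,q}$ defined below satisfies
\begin{equation}\label{eq:guarantee}
\gamma(\mathcal{P}^*_{n,q})\ge\frac{1}{(\sqrt\Lambda+2)^2}.
\end{equation}
\end{theorem}

Table~\ref{tab:compare} compares \eqref{eq:guarantee} with the best parallelized greedy algorithm.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
 & $q=1$ & $q=2$ & $q=5$ & $q=10$\\ \hline\hline
Parallelized greedy \cite{sun} & $1/1000000$ & $1/500001$ & $1/200001$ & $1/100001$\\ \hline
$\mathcal{P}^*_{n,q}$ (at least) & $1/818$ & $1/129$ & $1/32$ & $1/20$
\end{tabular}
\caption{Competitive ratios for $n=10^6$ agents.}
\label{tab:compare}
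\end{table}

\subsection{The Decision Rule}

Fix an agent $i$ and a set $A\subseteq S\setminus X_i$. For $w\in\mathbb{R}_{\ge0}^{X_i}$, let $R(w)$ contain each $y\in X_i$ independently with probability $1-e^{-w_y}$. For $K>0$ and $k\ge1$, define
\begin{equation}\label{eq:potential}
F_A(w)=\E f(R(w)\mid A),
\qquad
\Phi_A^{K,k}(w)=\int_0^1\frac{F_A(Ku^kw)}{Ku^k}\,du .
\end{equation}
Let $\Delta_i$ be the set of probability vectors on $X_i$. For $p\in\Delta_i$, the quotient $F_A(sp)/s$ is the value per sample of about $s$ samples from $p$, and $\Phi$ averages it over sample sizes up to $K$. The function $F_A$ is a reparametrized multilinear extension \cite{ccpv}. The idea of optimizing an average over sampling rates comes from non-oblivious local search \cite{fw,zhang}. Here the weights of the average change with the iteration.

Set
\begin{equation}\label{eq:K}
\lambda=\frac{\Lambda}{q},\qquad K_t=\lambda^{q+1-t}\,\frac{(q+1)!}{t!}\quad(1\le t\le q+1),
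\end{equation}
so that $K_1=n/\Lambda$, $K_{q+1}=1$ and $K_t=(t+1)\lambda K_{t+1}$. Under $\mathcal{P}^*_{n,q}$, each agent $i$ acts as follows.
\begin{enumerate}
\item It draws a \emph{label} $\ell_i\in\{0,1,\dots,q+1\}$. Labels $0$ and $q+1$ each have probability $\eta=1/(2+2\sqrt\Lambda)$, and every other label has probability $(1-2\eta)/q$. Its iteration is $t=\min\{\max\{\ell_i,1\},q\}$.
\item In iteration $t$, having observed the decisions $A$, it draws its decision from
\begin{equation}\label{eq:rule}
p_t\in\argmax_{p\in\Delta_i}\Phi_A^{K_t,t}(p),
\end{equation}
with ties broken by any fixed rule.
\end{enumerate}
For fixed $q$ and large $n$ the iterations have nearly equal sizes, as in \cite{sun}.

As an illustration, consider weighted set cover, and let $P_z$ be the probability that a draw from $p$ covers a target $z$ not covered by $A$. The greedy rule maximizes the weighted sum of the $P_z$. For $t\ge2$, the rule \eqref{eq:rule} credits $z$ roughly in proportion to $P_z^{1-1/t}$ once $K_tP_z$ is large. Early agents therefore diversify, and later agents are closer to greedy.

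The key property of the rule concerns one agent facing arbitrary behavior by the others.

\begin{lemma}\label{lem:agent}
Let $A_0\subseteq A_1\subseteq\dots\subseteq A_q\subseteq S\setminus X_i$. Let $p_t$ be given by \eqref{eq:rule}, with $A=\emptyset$ for $t=1$ and $A=A_{t-1}$ for $2\le t\le q$. Put $p_0=p_1$ and $g_t=\sum_y p_t(y)f(y\mid A_t)$. Then
\begin{equation}\label{eq:agent}
\mu_i(A_q)\le\frac{f(A_0)}{K_1}+g_0+\lambda\sum_{t=1}^q g_t .
\end{equation}
\end{lemma}

The gain $g_t$ is measured against $A_t$, which includes simultaneous decisions that the agent cannot see. The lemma says that if a valuable option survives to the end, then either $A_0$ is already valuable or the agent would have gained in some iteration. It is proved in Appendix~\ref{app:agent}, and Theorem~\ref{thm:order} is proved in Appendix~\ref{app:order}.

\subsection{The Role of Randomness}

Neither a random schedule nor a random rule suffices alone.

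\begin{proposition}\label{prop:both}
Every deterministic strategy has ratio at most $q/n$. So does the greedy rule, with worst-case ties, under any random schedule. Every strategy with a fixed assignment of agents to iterations has ratio at most $3/\sqrt{\lceil n/q\rceil}$.
\end{proposition}

\begin{proof}
For the first claim, give each agent two decisions. As the strategy runs, declare that all decisions made in iteration $t$ cover one common target $z_t$, and treat every other decision as covering a private target. All targets have weight $1$. Every view is consistent with the final objective, for which $f(\xsol)\le q$ and $\OPT=n$.

For the second, let each agent choose among common targets $z_1,\dots,z_q$ and one private target. Greedy agents in iteration $t$ may all choose $z_t$.

For the third, let only $\lceil n/q\rceil$ agents sharing an iteration have decisions of nonzero value, and apply Theorem~\ref{thm:order} to them with one iteration.
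\end{proof}

\section{Parallelization as Gradual Disclosure}\label{sec:hard}

An agent learns how its options interact with those of others only when decisions are made. We now build instances that release this information as slowly as possible.

\subsection{Layered Instances}

We divide each $X_i$ into hidden layers $1,\dots,q+1$ of rapidly decreasing size, with the optimal decision in the last layer. Hidden layers are a standard device in adaptivity lower bounds \cite{bs}. Here they must stay hidden from unlimited queries, and each iteration must disclose at most one layer, however many agents decide in it.

A subset of $X_i$ is summarized by the vector $a=(a_1,\dots,a_{q+1})$ counting its elements in each layer. Write $b_t=a_{t+1}+\dots+a_{q+1}$, and let $e_s$ be the $s$th unit vector. In the next definition, $h_t(a)$ represents the value that remains in such a subset after $t$ layers are disclosed.

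\begin{definition}
Functions $h_0,\dots,h_q:\mathbb{Z}_{\ge0}^{q+1}\to\mathbb{R}_{\ge0}$ form a \emph{disclosure chain} with parameters $d_0,\dots,d_q,\delta,\zeta\ge0$ and $v>0$ if:
\begin{itemize}
\item[(H1)] $h_t(0)=0$ and $h_t\le d_t$, and each increment $h_t(a+e_s)-h_t(a)$ is nonnegative, nonincreasing in $a$, and nonincreasing in $t$;
\item[(H2)] $h_t(a)$ depends only on $a_1,\dots,a_t$ and $b_t$;
\item[(H3)] $\delta-\zeta\le h_t(e_s)\le\delta$ for $1\le s\le t\le q$, and $h_q(e_{q+1})\ge v$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:chain}
For every disclosure chain and every $n$,
\begin{equation}
\rho^*(n,q)\le\frac1v\left(\frac{d_0+\dots+d_{q-1}}{n}+\delta+q\zeta\right).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:chain}. A chain of truncated linear functions gives the upper bound in Theorem~\ref{thm:order}.

\subsection{Main Result on the Leading Constant}

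The factorial in $\Lambda$ arises from the exponents in \eqref{eq:rule}, so one might expect another rule to improve on it. Our second theorem shows that none does.

\begin{theorem}\label{thm:exact}
For every fixed $q\ge1$, as $n\to\infty$,
\begin{equation}
\rho^*(n,q)=(1+o(1))\left(\frac{(q+1)!}{q^q\,n}\right)^{1/(q+1)},
\end{equation}
and the local strategy $\mathcal{P}^*_{n,q}$ attains this value.
\end{theorem}

For $q=1,2,3$ the optimal ratio is thus asymptotic to $(2/n)^{1/2}$, $(3/(2n))^{1/3}$ and $(8/(9n))^{1/4}$. To first order, nothing is gained from shared randomness, adaptive scheduling, or messages that report the agents' views.

The hard instance mixes components of many sizes. Up to a small perturbation, the size of a component in iteration $t$ is $K_tu_t^t$, where $u_1<\dots<u_q$ are the order statistics of $q$ uniform variables. These are the sample sizes over which \eqref{eq:rule} averages. The full proof is in Appendix~\ref{app:exact}.

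\section{Recovering the Sequential Guarantee}\label{sec:half}

Theorem~\ref{thm:order} gives a constant ratio after about $\ln n$ iterations, but the constant is below $1/2$. To close the gap, we add a second phase in which the potential no longer changes with the iteration. For $0<\varepsilon\le1/4$, set
\begin{equation}\label{eq:phase2}
\tau=e^{-1/\varepsilon},\qquad k=\left\lceil\varepsilon^{-1}\ln(n/\varepsilon)\right\rceil,\qquad M_i(A)=\max_{p\in\Delta_i}\Phi_A^{n,k}(p).
\end{equation}
The next lemma shows that a maximizer of this potential is almost as good as a greedy decision made alone, up to errors that telescope over the iterations.

\begin{lemma}\label{lem:stable}
Let $A\subseteq A'\subseteq S\setminus X_i$, and let $p$ attain $M_i(A)$. Then $(1-2\varepsilon)\mu_i(A)\le M_i(A)\le\mu_i(A)$, and
\begin{equation}\label{eq:stable}
\sum_y p(y)f(y\mid A')\ge(1-2\varepsilon)M_i(A)-\frac{\varepsilon k}{\tau}\big(M_i(A)-M_i(A')\big)-\frac{f(A'\mid A)}{\tau n}.
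\end{equation}
\end{lemma}

A short first phase, using \eqref{eq:rule} and a small fraction of the agents, brings $\sum_iM_i$ down to $O(\OPT/\varepsilon)$ in expectation. The telescoping errors are then negligible.

\begin{theorem}\label{thm:half}
For every $\varepsilon\in(0,1/2)$ and $n\ge2$, there is a local strategy with competitive ratio at least $1/2-\varepsilon$ that uses $e^{O(1/\varepsilon)}\ln n$ iterations. Conversely, every strategy with ratio at least $c>0$ uses at least $\ln n/\ln(3/c)-1$ iterations.
\end{theorem}

The number of iterations depends neither on the sizes of the decision sets nor on the range of $f$. The proofs are in Appendices~\ref{app:stable} and~\ref{app:half}.

\section{Conclusion}

We determined the optimal competitive ratio for agents who decide once in $q$ iterations: up to universal constants for all $q$, and asymptotically for fixed $q$. Randomizing both the schedule and the rule reduces the number of iterations needed for a constant ratio from linear to logarithmic, with no additional communication.

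Several questions remain. Lemma~\ref{lem:agent} uses only the first-order optimality of \eqref{eq:rule}, whereas Lemma~\ref{lem:stable} uses a global maximizer. It would be useful to have a computationally efficient form of Theorem~\ref{thm:half}, with polynomial dependence on $1/\varepsilon$. Our hard instances also have large decision sets and general submodular objectives, so the leading constant may be different for small decision sets or for weighted set cover.

\appendix

\section{Proof of Lemma \ref{lem:agent}}\label{app:agent}

We begin with three standard properties of $F_A$. Differentiating the definition gives
\begin{equation}\label{eq:F1}
\partial_yF_A(w)=\E f(y\mid A\cup R(w)),
\end{equation}
which is nonnegative and nonincreasing in both $w$ and $A$. Hence $F_A$ is concave along nonnegative directions, and for $w,w'\ge0$,
\begin{equation}\label{eq:F2}
0\le\ip{w}{\nabla F_A(w+w')}\le F_A(w+w')-F_A(w')\le F_A(w)\le\sum_yw_yf(y\mid A).
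\end{equation}
For $A\subseteq A'$, the difference $F_A-F_{A'}$ is nondecreasing by \eqref{eq:F1}. Since $f(R\cup A)\le f(R\cup A')$, it also satisfies
\begin{equation}\label{eq:F3}
0\le F_A(w)-F_{A'}(w)\le f(A'\mid A).
\end{equation}

Let $O_t$ be the set observed in iteration $t$, so $O_1=\emptyset$ and $O_t=A_{t-1}$ otherwise. Define
\[
V_t=\int_0^1\ip{p_t}{\nabla F_{O_t}(K_tu^tp_t)}\,du .
\]
The gradient of the objective in \eqref{eq:rule} is $\int_0^1\nabla F_{O_t}(K_tu^tp)\,du$. First-order optimality therefore gives
\begin{equation}\label{eq:foc}
\int_0^1\ip{p}{\nabla F_{O_t}(K_tu^tp_t)}\,du\le V_t\qquad\text{for all }p\in\Delta_i.
\end{equation}
We bound $V_1$, then each increment $V_{t+1}-V_t$, and finally $\mu_i(A_q)-V_q$.

First, the fundamental theorem of calculus, \eqref{eq:F3} and \eqref{eq:F2} give
\begin{equation}\label{eq:first}
V_1=\frac{F_\emptyset(K_1p_1)}{K_1}\le\frac{f(A_0)+F_{A_0}(K_1p_1)}{K_1}\le\frac{f(A_0)}{K_1}+g_0.
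\end{equation}

Next, fix $1\le t<q$ and write
\[
F=F_{A_t},\qquad w=K_tu^tp_t,\qquad z=K_{t+1}u^{t+1}p_{t+1},\qquad Z(u)=F(w+z)-F(z).
\]
For $0<u\le1$,
\begin{subequations}
\begin{align}
\frac{d}{du}\frac{Z(u)}{u^t}
&=\frac{t}{u^{t+1}}\big(\ip{w}{\nabla F(w+z)}-Z(u)\big)\notag\\
&\qquad+(t+1)K_{t+1}\ip{p_{t+1}}{\nabla F(w+z)-\nabla F(z)}\label{eq:stepa}\\
&\le(t+1)K_{t+1}\ip{p_{t+1}}{\nabla F(w+z)-\nabla F(z)}\label{eq:stepb}\\
&\le(t+1)K_{t+1}\ip{p_{t+1}}{\nabla F_{O_t}(w)-\nabla F(z)},\label{eq:stepc}
\end{align}
\end{subequations}
where \eqref{eq:stepa} is the chain rule, \eqref{eq:stepb} uses \eqref{eq:F2}, and \eqref{eq:stepc} uses \eqref{eq:F1} with $O_t\subseteq A_t$. Integrate over $[u_0,1]$ and let $u_0\to0$. By \eqref{eq:F2} we have $0\le Z(u)/u^t\le K_tg_t$, so the left side integrates to at least $-K_tg_t$. By \eqref{eq:foc} and $O_{t+1}=A_t$, the right side integrates to at most $(t+1)K_{t+1}(V_t-V_{t+1})$. Thus
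\begin{equation}\label{eq:middle}
V_{t+1}\le V_t+\frac{K_t}{(t+1)K_{t+1}}\,g_t=V_t+\lambda g_t.
\end{equation}

Finally, for $y\in X_i$ and $R\subseteq X_i$,
\[
f(y\mid O_q\cup R)\ge f(y\mid A_q\cup R)\ge f(y\mid A_q)-f(R\mid A_q).
\]
Apply \eqref{eq:foc} to the point mass at a decision attaining $\mu_i(A_q)$. With \eqref{eq:F1} and \eqref{eq:F2}, this gives
\begin{equation}\label{eq:last}
V_q\ge\int_0^1\big(\mu_i(A_q)-K_qu^qg_q\big)\,du=\mu_i(A_q)-\lambda g_q.
\end{equation}
Combining \eqref{eq:first}, \eqref{eq:middle} and \eqref{eq:last} proves \eqref{eq:agent}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

We first relate individual gains to the value of the team. Some care is needed because the decision of one agent can change all later decisions.

Consider a local strategy in which the labels $\ell_i\in\{0,\dots,q+1\}$ are independent with probabilities $\pi_0,\dots,\pi_{q+1}$, and agent $i$ decides in iteration $\min\{\max\{\ell_i,1\},q\}$. Let $A_t$ be the set of decisions of the agents with labels at most $t$. Agents in iteration $1$ observe $\emptyset$, and agents in iteration $t\ge2$ observe $A_{t-1}$. Put $A_{-1}=\emptyset$, $W_t=\E f(A_t)$ and $W=W_{q+1}=\E f(\xsol)$.

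For $0\le t\le q$, let $A^i_t$ be the value that $A_t$ takes when $\ell_i$ is reset to $q+1$ and the labels and random seeds of the other agents are kept. These sets form a chain in $S\setminus X_i$ that is independent of the label and seed of agent $i$. Let $p^i_t$ be the distribution that agent $i$ would use in iteration $t$ along this chain. Put $p^i_0=p^i_1$ and $g^i_t=\sum_yp^i_t(y)f(y\mid A^i_t)$.

\begin{lemma}\label{lem:account}
For $0\le t\le q$ and $J\subseteq\{1,\dots,q+1\}$,
\begin{align}
\pi_t\sum_i\E g^i_t&\le W_t-W_{t-1},\label{eq:acc1}\\
\Big(\sum_{s\in J}\pi_s\Big)\OPT&\le W+\sum_{s\in J}\pi_s\sum_i\E\mu_i(A^i_{s-1}).\label{eq:acc2}
\end{align}
\end{lemma}

\begin{proof}
Agents with labels at most $\ell_i$ decide no later than agent $i$, so they are unaffected by its decision. Hence, on the event $\ell_i=t$, we have $A_s=A^i_s$ for $0\le s<t$. If $t\le q$, we also have $A_t\setminus\{\xsol_i\}=A^i_t$, and $\xsol_i$ has law $p^i_t$ given the randomness of the other agents. By submodularity,
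\[
f(A_t)-f(A_{t-1})\ge\sum_{i:\,\ell_i=t}f\big(\xsol_i\mid A_t\setminus\{\xsol_i\}\big).
\]
Taking expectations gives \eqref{eq:acc1}.

Let $I=\{i:\ell_i\in J\}$. By submodularity and monotonicity,
\[
\sum_{i\in I}f\big(\xopt_i\mid\{\xopt_j:j<i\}\big)\le f\big(\{\xopt_i:i\in I\}\big)\le f(\xsol)+\sum_{i\in I}f(\xopt_i\mid\xsol).
\]
The left side has expectation $(\sum_{s\in J}\pi_s)\OPT$. On the right, $f(\xopt_i\mid\xsol)\le\mu_i(A^i_{\ell_i-1})$ because $A^i_{\ell_i-1}\subseteq\xsol$. Taking expectations gives \eqref{eq:acc2}.
\end{proof}

Now consider $\mathcal{P}^*_{n,q}$. Decisions in the first iteration do not affect one another, so $A^i_0\subseteq A_0$. Then
\begin{subequations}
\begin{align}
\OPT&\le\frac W\eta+\sum_i\E\mu_i(A^i_q)\label{eq:maina}\\
&\le\frac W\eta+\frac{nW_0}{K_1}+\sum_i\E g^i_0+\lambda\sum_{t=1}^q\sum_i\E g^i_t\label{eq:mainb}\\
&\le\frac W\eta+\Big(\Lambda+\frac1\eta\Big)W_0+\frac{\Lambda}{1-2\eta}(W_q-W_0)\label{eq:mainc}\\
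&\le\Big(\Lambda+\frac2\eta\Big)W=(\sqrt\Lambda+2)^2\,W,\label{eq:maind}
\end{align}
\end{subequations}
where \eqref{eq:maina} is \eqref{eq:acc2} with $J=\{q+1\}$, \eqref{eq:mainb} is Lemma~\ref{lem:agent}, \eqref{eq:mainc} uses \eqref{eq:acc1} and \eqref{eq:K}, and \eqref{eq:maind} uses $\Lambda/(1-2\eta)=\Lambda+\sqrt\Lambda\le\Lambda+1/\eta$. This proves \eqref{eq:guarantee}. Since $q^q/q!\le e^q$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\le e\,n^{1/(q+1)}.
\end{equation}
The lower bound in \eqref{eq:order} follows because $(\sqrt e+2)^2<14$.

For the upper bound, let $L=n^{1/(q+1)}$. The bound is trivial if $L<2$, so assume $L\ge2$. Define
\[
z_t=b_t+\frac{a_1+\dots+a_t}{L},\qquad h_t(a)=\min\{L^{q-t},z_t\}.
\]
For real $a\ge0$, the right derivative of $h_t$ in $a_s$ is the coefficient of $a_s$ in $z_t$ times the indicator of $z_t<L^{q-t}$. The coefficient is nonincreasing in $t$. The indicator is nonincreasing in $a$, and also in $t$ because $z_t\ge z_{t-1}/L$. So (H1) holds with $d_t=L^{q-t}$. Property (H2) is clear, and (H3) holds with $\delta=1/L$, $\zeta=0$ and $v=1$. Since $d_0+\dots+d_{q-1}\le2L^q=2n/L$, Lemma~\ref{lem:chain} gives $\rho^*(n,q)\le3/L$. \hfill$\blacksquare$

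\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Let $m$ be a large integer and let $|X_i|=m^q+\dots+m+1$. Independently for each $i$, partition $X_i$ uniformly at random into layers, with layer $s$ of size $m^{q+1-s}$. For $T\subseteq S$, let $a^i(T)$ be the count vector of $T\cap X_i$. Put $c_0=0$ and $c_t=c_{t-1}+d_{t-1}+n\zeta$, and define
\begin{equation}
H_t(T)=c_t+\sum_{i=1}^nh_t(a^i(T)),\qquad f(T)=\min_{0\le t\le q}H_t(T).
\end{equation}

We first check that $f\in\mathcal{F}$. It is clearly normalized and monotone. Suppose $f(T)=H_s(T)$ and $f(T')=H_t(T')$, where without loss of generality $s\le t$. Adding the elements of $T\setminus T'$ one at a time and using (H1) gives
\[
H_t(T\cup T')-H_t(T')\le H_s(T)-H_s(T\cap T').
\]
Hence $f(T\cup T')+f(T\cap T')\le f(T)+f(T')$, which is equivalent to submodularity. Also $h_t(e_{q+1})\ge h_q(e_{q+1})\ge v$ for all $t$, so the profile of last layers shows that $\OPT\ge nv$.

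Next we show that the views conceal the later layers. Suppose that the set $A$ of decisions made before iteration $t$ lies in layers $1,\dots,t-1$. Let $T\subseteq X_i\cup A$ and $s\ge t$, and compare $H_s(T)$ with $H_{t-1}(T)$. The constant term rises by at least $d_{t-1}+n\zeta$. The term of agent $i$ falls by at most $d_{t-1}$. Every other agent has at most one element in $T$, so by (H3) its term falls by at most $\zeta$. Thus $H_s(T)\ge H_{t-1}(T)$, and
\begin{equation}\label{eq:hide}
f(T)=\min_{s\le t-1}H_s(T).
\end{equation}
By (H2), the right side is determined by the first $t-1$ layers of the agents.

Fix a strategy and its random seed. Let $\mathcal{E}_t$ be the event that, for every $s\le t$, all decisions of iteration $s$ lie in layers $1,\dots,s$. Induction using \eqref{eq:hide} shows that the first $t-1$ layers determine whether $\mathcal{E}_{t-1}$ occurs and, if it does, which agents decide in iteration $t$ and what they choose. Given those layers, a fixed decision lies in a layer beyond $t$ with probability at most
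\[
\frac{m^{q-t}+\dots+1}{m^{q+1-t}+\dots+1}\le\frac1m.
\]
So $\Pr(\mathcal{E}_{t-1}\setminus\mathcal{E}_t)$ is at most $1/m$ times the expected number of agents deciding in iteration $t$. Summing over $t$, the event $\mathcal{E}_q$ fails with probability at most $n/m$.

On $\mathcal{E}_q$ we have $f(\xsol)\le H_q(\xsol)\le c_q+n\delta$, and in every case $f(\xsol)\le H_0(\xsol)\le nd_0$. Averaging over the seed as well, some fixed choice of layers has $\E f(\xsol)\le c_q+n\delta+n^2d_0/m$. Divide by $nv$ and let $m\to\infty$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

For fixed $q$, both $\Lambda$ and $\lambda$ tend to infinity with $n$. So \eqref{eq:guarantee} gives $\gamma(\mathcal{P}^*_{n,q})\ge(1-o(1))/\Lambda$, and it remains to construct a matching disclosure chain.

Fix a small $\varepsilon>0$ and let $n$ be large in terms of $q$ and $\varepsilon$. Constants in $O(\varepsilon)$ depend only on $q$. Constants in all other asymptotic notation may depend on $q$ and $\varepsilon$.

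\paragraph{The scales.}
Let $U_1,\dots,U_q$ be independent and uniform on $[0,1]$. Put $u_{q+1}=1$ and $u_t=u_{t+1}(\varepsilon+U_t)^{1/t}$. With $K_t$ as in \eqref{eq:K}, define
\[
\beta_t=K_{t+1}u_{t+1}^{t+1}\quad(0\le t\le q),\qquad\sigma_t=K_tu_{t+1}^t\quad(1\le t\le q).
\]
Then $U_t$ is independent of $(\beta_t,\sigma_t)$, and
\begin{equation}\label{eq:scales}
\beta_q=1,\qquad\beta_{t-1}=(\varepsilon+U_t)\sigma_t,\qquad\frac{\beta_t}{\sigma_t}=\frac{u_{t+1}}{(t+1)\lambda}.
\end{equation}
Each $u_t$ lies between two positive constants. Hence $\beta_{t-1}$ and $\sigma_t$ are $\Theta(K_t)=\Theta(\lambda^{q+1-t})$, uniformly over the outcomes. Let $\theta_t=\Theta(1/K_t)$ be the largest possible value of $1/\sigma_t$. For large $n$ we have $\theta_t\le\varepsilon$ and $\beta_t\le\varepsilon\sigma_t/2$ for all $t\ge1$. Since $\E(\varepsilon+U_s)^{1/s}=(1+O(\varepsilon))\,s/(s+1)$, we also have
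\begin{equation}\label{eq:mean}
\E u_t=(1+O(\varepsilon))\,\frac{t}{q+1}.
\end{equation}

\paragraph{The chain.}
Write $z^+=\max\{z,0\}$, and adopt the convention $a_0=\theta_0=1/\sigma_0=0$. For real $a\ge0$ and $0\le t\le q$, define
\begin{align*}
G_t&=\E\big[(1-a_t/\sigma_t)^+(\beta_t-b_t)^+\big],&
B_t&=(1-a_t)^+\,\E\big[(\beta_t-b_t)^+/\sigma_t\big],\\
\Pi_t&=(1-\varepsilon)^t\prod_{1\le s<t}(1-\theta_sa_s)^+,&
D_t&=\Pi_tG_t+(1-\varepsilon)\sum_{1\le s<t}\Pi_sB_s,
\end{align*}
and let $h_t(a)=D_t(0)-D_t(a)$ and $d_t=D_t(0)$. Here $D_t$ measures uncovered value. A component of $G_t$ is covered by $\beta_t$ undisclosed decisions or by $\sigma_t$ decisions of layer $t$. The terms $B_s$ keep the value of a single disclosed decision nearly constant over time.

Property (H2) holds because $b_s=a_{s+1}+\dots+a_t+b_t$ for $s<t$.

\paragraph{Verification of (H1).}
All derivatives below are right derivatives. The functions are Lipschitz, so increments are integrals of these derivatives. Consider nonnegative functions $\phi$ for which every $-\partial\phi/\partial a_s$ is nonnegative and nonincreasing. This class is closed under products, sums and averages, and it contains each factor $(\cdot)^+$ above. It therefore contains $D_t$. So $h_t\le d_t$, and the increments of $h_t$ are nonnegative and nonincreasing in $a$.

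It remains to show that $D_t-D_{t+1}$ is nonincreasing in every variable, for $0\le t<q$. We have $D_t-D_{t+1}=\Pi_t\Psi$, where
\[
\Psi=G_t-(1-\varepsilon)(B_t+C),\qquad C=(1-\theta_ta_t)^+G_{t+1}.
\]
The function $\Psi$ depends only on $x=a_t$, $y=a_{t+1}$ and $z=b_{t+1}$, with $b_t=y+z$. It suffices to show that $\Psi$ is nonincreasing. Indeed, $\Psi$ vanishes for large $z$, so it is then nonnegative, and $\Pi_t\Psi$ is a product of nonnegative nonincreasing functions.

We prove this with all expectations conditioned on $u_{t+2}$, and then average. Under this conditioning $\beta=\beta_{t+1}$ and $\sigma=\sigma_{t+1}$ are constants, $\beta_t=(\varepsilon+U)\sigma$ with $U$ uniform, and
\[
C=(1-\theta_tx)^+(1-y/\sigma)^+(\beta-z)^+.
\]
The derivatives of $C$ vanish outside the region
\begin{equation}\label{eq:region}
\theta_tx<1,\qquad y<\sigma,\qquad z<\beta .
\end{equation}

First let $\partial$ be the derivative in $y$ or in $z$, and let $P=\Pr(\beta_t>y+z)$. Since $1/\sigma_t\le\theta_t\le\varepsilon$,
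\[
-\partial G_t\ge(1-\theta_tx)^+P,\qquad-\partial B_t\le\theta_t(1-x)^+P\le\varepsilon(1-\theta_tx)^+P.
\]
In the region \eqref{eq:region} we have $z<\varepsilon\sigma/2$, so $\beta_t>y+z$ whenever $U\ge y/\sigma-\varepsilon/2$. Hence
\[
P\ge\min\{1,\,1-y/\sigma+\varepsilon/2\}\ge\max\{1-y/\sigma,\,\beta/\sigma\},
\]
which gives $-\partial C\le(1-\theta_tx)^+P$. Since $(1-\varepsilon)(1+\varepsilon)\le1$, we conclude that $\partial\Psi\le0$.

Now let $\partial$ be the derivative in $x$, which is needed only for $t\ge1$. If $\theta_tx\ge1$, then $\partial B_t=\partial C=0$ and $\partial G_t\le0$. Otherwise $x<\sigma_t$ for every outcome, so with $Y=\E[(\beta_t-y-z)^+/\sigma_t]$ we have
\[
-\partial G_t=Y,\qquad-\partial B_t\le Y.
\]
In the region \eqref{eq:region}, the event $U\ge1-\varepsilon/4$ implies $\beta_t-y-z\ge\varepsilon\sigma/4$. Hence $Y=\Omega(K_{t+1}/K_t)=\Omega(\lambda^{-1})$ there, whereas $-\partial C\le\theta_t\beta=O(K_{t+2}/K_t)=O(\lambda^{-2})$. So $-\partial C\le\varepsilon Y$ for large $n$, and again $\partial\Psi\le0$. This proves (H1).

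\paragraph{Verification of (H3).}
By \eqref{eq:scales} and \eqref{eq:mean}, for every $1\le s\le q$,
\[
\delta_s:=\E\frac{\beta_s}{\sigma_s}=\frac{1+O(\varepsilon)}{(q+1)\lambda}.
\]
Let $1\le s\le t\le q$. As $a$ moves from $0$ to $e_s$, the terms of $D_t$ change as follows.
\begin{itemize}
\item If $s=t$, then $\Pi_tG_t$ falls by $(1-\varepsilon)^s\delta_s$.
\item If $s<t$, then $(1-\varepsilon)\Pi_sB_s$ falls by $(1-\varepsilon)^{s+1}\delta_s$, and $\Pi_tG_t$ falls by at most $\theta_s\E\beta_t=O(\lambda^{-2})$.
\item For $s<j<t$, the term $\Pi_jB_j$ falls by at most $\theta_s\delta_j=O(\lambda^{-2})$.
\item For $1\le j<s$, the term $\Pi_jB_j$ falls by at most $\theta_j$, which is $O(\lambda^{-2})$ because $j\le q-1$.
\end{itemize}
Thus $h_t(e_s)=(1+O(\varepsilon))/((q+1)\lambda)$ for large $n$. As $a$ moves from $0$ to $e_{q+1}$, the term $\Pi_qG_q$ falls from $(1-\varepsilon)^q$ to $0$, because $\beta_q=1$. So (H3) holds with
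\[
\delta=\frac{1+O(\varepsilon)}{(q+1)\lambda},\qquad\zeta=\frac{O(\varepsilon)}{\lambda},\qquad v=(1-\varepsilon)^q.
\]

\paragraph{The bound.}
By \eqref{eq:mean}, $d_0=K_1\E u_1=(1+O(\varepsilon))K_1/(q+1)$, while $d_t=O(K_1/\lambda)$ for $t\ge1$. Recall that $K_1=n/\Lambda$ and $\lambda=\Lambda/q$. For large $n$, Lemma~\ref{lem:chain} gives
\[
\rho^*(n,q)\le(1+O(\varepsilon))\left(\frac{1}{(q+1)\Lambda}+\frac{q}{(q+1)\Lambda}\right)=\frac{1+O(\varepsilon)}{\Lambda}.
\]
Since $\varepsilon$ was arbitrary, the theorem follows. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Write $\Phi_A=\Phi_A^{n,k}$, $M=M_i(A)$, $M'=M_i(A')$ and $s=nu^k$. By \eqref{eq:F3} and \eqref{eq:F2}, $M'\le M\le\mu_i(A)$. For the point mass at a decision attaining $\mu_i(A)$, the integrand in \eqref{eq:potential} is $\mu_i(A)(1-e^{-s})/s$. This is at least $(1-\varepsilon)\mu_i(A)$ when $s\le\varepsilon$, which holds for $u\le e^{-\varepsilon}$ by the choice of $k$. Hence $M\ge(1-2\varepsilon)\mu_i(A)$.

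Let $\omega=\Phi_A(p)-\Phi_{A'}(p)$. By \eqref{eq:F2}, the left side of \eqref{eq:stable} is at least $\Phi_{A'}(p)=M-\omega$, so we must bound $\omega$. Let $p'$ attain $M'$, and put $\bar p=(1-\tau)p'+\tau p$. Since $F_A-F_{A'}$ is nondecreasing,
\begin{equation}\label{eq:split}
M\ge\Phi_A(\bar p)\ge\Phi_{A'}(\bar p)+(\Phi_A-\Phi_{A'})(\tau p).
\end{equation}
We bound the two terms on the right separately.

For the first term, write $F=F_{A'}$ and $\Gamma(s)=F(s(p+p'))$. Then
\begin{subequations}
\begin{align}
F(s\bar p)&\ge F(s(1-\tau)p')+\tau s\ip{p}{\nabla F(s\bar p)}\label{eq:mixa}\\
&\ge(1-\tau)F(sp')+\tau s\ip{p}{\nabla F(s(p+p'))}\label{eq:mixb}\\
&\ge(1-\tau)F(sp')+\tau F(sp)-\tau\big(\Gamma(s)-s\Gamma'(s)\big),\label{eq:mixc}
\end{align}
\end{subequations}
where \eqref{eq:mixa} uses \eqref{eq:F2}, \eqref{eq:mixb} uses concavity along $p'$ and \eqref{eq:F1}, and \eqref{eq:mixc} uses \eqref{eq:F2} in the form $s\ip{p'}{\nabla F(s(p+p'))}\le\Gamma(s)-F(sp)$. The bounded function $\psi(u)=\Gamma(s)/s$ satisfies $\Gamma(s)/s-\Gamma'(s)=-u\psi'(u)/k$. Integrating by parts, and using $\Gamma(s)\le F(sp)+F(sp')$,
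\[
\int_0^1\Big(\frac{\Gamma(s)}{s}-\Gamma'(s)\Big)du=\frac1k\Big(\int_0^1\psi(u)\,du-\psi(1)\Big)\le\frac{2M'}{k}.
\]
Dividing \eqref{eq:mixc} by $s$ and integrating therefore gives
\begin{equation}\label{eq:term1}
\Phi_{A'}(\bar p)\ge(1-\tau)M'+\tau(M-\omega)-\frac{2\tau M'}{k}.
\end{equation}

For the second term, let $\xi=\tau^{-1/k}-1\ge1/(\varepsilon k)$. Rescaling the variable of integration by $\tau^{1/k}$ gives
\[
(\Phi_A-\Phi_{A'})(\tau p)=\tau(1+\xi)\int_0^{\tau^{1/k}}\frac{(F_A-F_{A'})(nu^kp)}{nu^k}\,du.
\]
The same integral over $[0,1]$ equals $\omega$. By \eqref{eq:F3}, the omitted part is at most $(1-\tau^{1/k})f(A'\mid A)/(\tau n)$. Hence
\begin{equation}\label{eq:term2}
(\Phi_A-\Phi_{A'})(\tau p)\ge\tau(1+\xi)\omega-\frac{\xi f(A'\mid A)}{n}.
\end{equation}

Substituting \eqref{eq:term1} and \eqref{eq:term2} into \eqref{eq:split} yields
\[
\tau\xi\omega\le(1-\tau)(M-M')+\frac{2\tau M'}{k}+\frac{\xi f(A'\mid A)}{n}.
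\]
Divide by $\tau\xi$, and use $1/\xi\le\varepsilon k$ and $M'\le M$, to obtain
\[
\omega\le\frac{\varepsilon k}{\tau}(M-M')+2\varepsilon M+\frac{f(A'\mid A)}{\tau n}.
\]
This proves \eqref{eq:stable}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

The converse follows by rearranging $c\le3n^{-1/(q+1)}$. For the main claim, let $0<\varepsilon\le1/4$. We construct a strategy with ratio at least $1/2-8\varepsilon$, which suffices after rescaling $\varepsilon$.

With $\tau$ and $k$ as in \eqref{eq:phase2}, put
\[
q_1=\lceil\ln n\rceil,\qquad q_2=\left\lceil\frac{k}{\varepsilon\tau}\right\rceil,\qquad q=q_1+q_2\le e^{O(1/\varepsilon)}\ln n.
\]
We use the notation of Appendix~\ref{app:order}, with $J=\{q_1+1,\dots,q\}$ and label probabilities
\[
\pi_0=\varepsilon,\qquad\pi_t=\frac{\varepsilon}{q_1}\ \ (1\le t\le q_1),\qquad\pi_t=\pi:=\frac{1-2\varepsilon}{q_2}\ \ (t\in J),\qquad\pi_{q+1}=0.
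\]
In the first $q_1$ iterations, agents follow \eqref{eq:rule} with the parameters \eqref{eq:K} for $n$ agents and $q_1$ iterations. In later iterations, an agent that observes $A$ draws its decision from a maximizer of $\Phi_A^{n,k}$.

By \eqref{eq:Lambda}, $\Lambda_1=\Lambda(n,q_1)\le e^2<8$. Applying Lemma~\ref{lem:agent} and \eqref{eq:acc1} to the first phase gives
\begin{equation}\label{eq:warm}
\sum_i\E\mu_i(A^i_{q_1})\le\Big(\Lambda_1+\frac1\varepsilon\Big)W_0+\frac{\Lambda_1}{\varepsilon}(W_{q_1}-W_0)\le\frac9\varepsilon\OPT.
\end{equation}

For the second phase, apply Lemma~\ref{lem:stable} to $A^i_{t-1}\subseteq A^i_t$ and sum over $t\in J$. The error terms telescope. Also $f(A^i_q)\le\OPT$, because $A^i_q$ contains at most one decision per agent. Therefore
\[
\sum_{t\in J}g^i_t\ge(1-2\varepsilon)^2\sum_{t\in J}\mu_i(A^i_{t-1})-\frac{\varepsilon k}{\tau}\mu_i(A^i_{q_1})-\frac{\OPT}{\tau n}.
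\]
Multiply by $\pi$, which is at most $\varepsilon\tau/k$, then sum over $i$ and take expectations. By \eqref{eq:acc1}, the left side is at most $W$. Applying \eqref{eq:acc2} and \eqref{eq:warm} to the right side gives
\[
W\ge(1-2\varepsilon)^2\big((1-2\varepsilon)\OPT-W\big)-9\varepsilon\OPT-\varepsilon\OPT.
\]
Hence $2W\ge(1-16\varepsilon)\OPT$, as required. \hfill$\blacksquare$

\end{document}
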